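# A Quadratic Limit on Quantum Query Speedups for Noisy Optimization over Convex Function Classes, with Applications to Approximately Convex Functions and Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the quantum query speedup for global minimization over every convex *class* of bounded functions. The functions themselves need not be convex. Let $\mathcal F$ be a convex set of functions from a finite set $X$ to $[-1,1]$. If $Q\ge1$ quantum queries find an $\epsilon$-minimizer under adversarial noise $0<\delta\le\epsilon\le1$, then $O(Q^2\delta^{-2}\log|X|)$ classical queries find a $1.01\epsilon$-minimizer under noise $0.99\delta$. As a bound in $Q$ and $\delta$, this is tight up to the factor $\log|X|$.

For functions close to a convex Lipschitz function, on any convex body in $\mathbb R^n$ and in any norm, we keep the noise level unchanged and replace $\delta^{-2}\log|X|$ by a polynomial in $n$ and the number of bits of accuracy. Up to this polynomial and the small loss in accuracy, approximately convex optimization therefore has no super-quadratic quantum query speedup.

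As an application, quantum regret $B\ge1$ over $\sqrt T$ rounds of a stochastic bandit on $\mathcal F$ implies classical regret $O(B\sqrt T\log(T|X|))$ over $T$ rounds, even against an oblivious adversary. Technically, we show that a noisy convex class can be classically hard only if it contains an unstructured search problem. All bounds count queries, not time.

## 1 Introduction

A central question about quantum optimization is whether large speedups exist for natural nonconvex problems. Approximately convex functions are a good test case, because one parameter takes them from easy to hard. Let $\mathcal K\subseteq\mathbb R^n$ be a convex body, and suppose that $F:\mathcal K\to\mathbb R$ satisfies
$$\sup_{x\in\mathcal K}|F(x)-f(x)|\le\delta$$
for some convex Lipschitz function $f$. The task is to find an *$\epsilon$-minimizer*, a point $x$ with $F(x)\le\inf F+\epsilon$.

For $\delta=\epsilon/n$, Belloni et al. [BLNR15] gave a classical algorithm with $\tilde O(n^{4.5})$ queries, and Li and Zhang [LZ22] gave a quantum algorithm with $\tilde O(n^3)$ queries. With enough noise, superpolynomially many classical queries are needed [SV15, RL16]. The level at which this happens depends on the body and the Lipschitz condition. If quantum algorithms tolerated more noise in some geometry, they would have a superpolynomial advantage on a natural problem.

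Li and Zhang also obtained polylogarithmic quantum regret for stochastic convex bandits. They asked whether fast quantum algorithms exist for more general nonconvex problems, and whether polylogarithmic regret extends to more general bandits.

The limitations we know of concern particular problems, such as convex optimization [GKNS21, Chi26, ACF+26a], unstructured landscapes [Spe26] and linear bandits [LLL26], or particular algorithms [LT26, ACF+26b]. Some hypothesis is necessary, since specially constructed objectives do admit superpolynomial speedups [LWWZ25].

The closest general results are those of Servedio and Gortler [SG04] and Aaronson and Ben-David [AB16]. The latter prove $R=O(Q^2(1+\log S))$ for a Boolean promise problem with at most $S$ yes-instances, where $R$ and $Q$ are the randomized and quantum query complexities. Such counting bounds say nothing here. On a grid $X$, the noise alone produces $2^{|X|}$ instances, and $|X|$ is exponential in $n$.

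**Contributions.** Approximately convex functions are not convex, but they form a convex set. We show that this property is enough to limit quantum speedups.

Let $Y$ be the set of points that may be queried, and let $X\subseteq Y$ be the set over which we minimize. For a class $\mathcal F$ of functions on $Y$, put
$$\mathcal F_\delta=\{F:\ \|F-f\|_\infty\le\delta\text{ for some }f\in\mathcal F\}.$$
Let $R(\mathcal G,\epsilon)$ and $Q(\mathcal G,\epsilon)$ be the numbers of classical and quantum evaluation queries needed to find an $\epsilon$-minimizer of every $F\in\mathcal G$ with probability $2/3$.

**Theorem 1.** *Let $X\subseteq Y$ be finite with $|X|\ge2$, and let $\mathcal F\subseteq[-1,1]^Y$ be a union of $M$ convex sets. For $0<\delta\le\epsilon\le1$ and $0<\theta\le1$,*
$$R\big(\mathcal F_{(1-\theta)\delta},(1+\theta)\epsilon\big)=O\!\left(\big(1+Q(\mathcal F_\delta,\epsilon)^2\big)\,\frac{\log(M|X|)}{\theta^2\delta^2}\right).$$
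*If each of the $M$ sets contains the zero function, the same bound holds for $R(\mathcal F_\delta,(1+\theta)\epsilon)$.*

On a grid in $\mathbb R^n$ with $b$ bits per coordinate, $\log|X|=O(nb)$. The case $M=1$ covers bounded Lipschitz, smooth, weakly convex and submodular functions, balls in kernel spaces, polynomials of bounded degree, and all intersections of these classes. Unions cover hidden structure, such as an unknown set of relevant variables or an unknown center of star-convexity. The entries in $Y\setminus X$ may hold partial derivatives or the terms of a finite sum, so noisy derivative and finite-sum oracles are covered as well.

The dependence on $Q$ and $\delta$ is optimal.

**Theorem 2.** *For every sufficiently small $\delta>0$ and every integer $q\ge1$, there are a set $X=Y$ of size at most $q^2\delta^{-O(1)}$ and a convex class $\mathcal F\subseteq[-1,1]^X$ with*
$$Q(\mathcal F_\delta,\delta)=O(q)\qquad\text{and}\qquad R(\mathcal F,2\delta)=\Omega(q^2/\delta^2).$$

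Thus a convex class can have an exponential speedup when the noise and the accuracy are exponentially small. The algorithms of [BLNR15, LZ22] work in that regime, since they depend only logarithmically on $1/\epsilon$. Our next theorem rules out such a speedup for approximately convex functions.

**Theorem 3.** *Let $\mathcal K\subseteq\mathbb R^n$ be a known convex body of diameter $D$ in an arbitrary norm. Let $\mathcal C$ be the class of convex functions on $X=Y=\mathcal K$ that are $L$-Lipschitz in that norm. For $\epsilon>0$, $0\le\delta\le\epsilon$ and $0<\theta\le1$,*
$$R\big(\mathcal C_\delta,(1+\theta)\epsilon\big)\le\big(1+Q(\mathcal C_\delta,\epsilon)^2\big)\cdot\operatorname{poly}\big(n,\,1/\theta,\,\log(2+LD/\epsilon)\big),$$
*where the polynomial is universal.*

In every geometry, then, whatever polynomially many quantum queries achieve at accuracy $\epsilon$, polynomially many classical queries achieve at accuracy $(1+1/n)\epsilon$ under the same noise. The theorem leaves room for polynomial savings in $n$, such as that of [LZ22].

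For unbiased stochastic noise the factor $\delta^{-2}$ disappears. Write $R^{\rm st}$ and $Q^{\rm st}$ for the complexities with the bounded stochastic oracles of Section 2.1.

**Corollary 1.** *For $X,Y,\mathcal F,M$ as in Theorem 1 and $0<\epsilon\le1$,*
$$R^{\rm st}(\mathcal F,2\epsilon)=O\big(Q^{\rm st}(\mathcal F,\epsilon)^2\log(M|X|)+\epsilon^{-2}\big).$$

We finally turn to bandits, with one stochastic query per round. In the *guessing protocol* of [LZ22], the learner pays for a point that it announces separately from its query. In the *ordinary protocol*, it pays for the point it queries. A query in superposition pays the expected loss of its point register.

**Theorem 4.** *Let $X=Y$ be finite, let $\mathcal F\subseteq[-1,1]^X$ be convex, and let $T\ge2$. Suppose that, in either protocol, a quantum learner has expected regret at most $B\ge1$ over $\lceil\sqrt T\rceil$ rounds on every fixed $f\in\mathcal F$. Then, in the same protocol, a classical learner has expected regret*
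$$O\big(B\sqrt T\log(T|X|)\big)$$
*against every sequence $f_1,\dots,f_T\in\mathcal F$ chosen in advance.*

So when $\log|X|$ is polylogarithmic in $T$, a convex class can have polylogarithmic quantum regret only if its classical adversarial regret is $\tilde O(\sqrt T)$.

Theorems 1 and 3 come from a structural statement. We define a *haystack*, a random instance that rarely differs from a fixed function at any given point but whose minimizer is unpredictable. This is a search version of randomized certificate complexity [Aar08], and it gives quantum lower bounds by the hybrid argument [BBBV97]. We prove the converse: a noisy convex class with no large haystack has a classical algorithm with few queries.

That algorithm uses minimax duality and averages the posterior conditionally on the minimizer. These ideas come from the bandit literature [RV16, BDKP15], and Foster et al. [FRSS22] use convexity of a model class in a similar way. Theorem 3 needs further work, because averages of steep convex functions are dominated by rare large values. We control them with Renegar's radial transform [Ren16], and then remove the extra noise that the transform creates. We do not claim that the resulting classical algorithms are time-efficient.

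**Open questions.**

- Which other convex classes allow the factor $\delta^{-2}$ to be replaced by a polylogarithm, as in Theorem 3?
- Is the quadratic speedup permitted by Theorem 3 attained for every body and norm?
- When can the classical algorithm be made time-efficient, given a time-efficient quantum algorithm?

## 2 Preliminaries

### 2.1 Query models

A classical query at $y$ returns $F(y)$. A quantum query applies $O_F|y,r\rangle=|y,r+F(y)\rangle$, its inverse, or a controlled version. Our quantum lower bounds use only that $O_F=\bigoplus_yO_y$, where $O_y$ is determined by $F(y)$. They therefore hold at any numerical precision.

A *stochastic oracle* for $f:Y\to[-1,1]$ returns an independent sample in $[-2,2]$ with mean $f(y)$. Its quantum version is a unitary $\bigoplus_yO_y$ such that measuring $O_y|0\rangle$ gives such a sample. Algorithms must work for every oracle of this kind.

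A *coin* is a $\{\pm2\}$-valued random variable. Any value or sample in $[-2,2]$ can be randomly rounded to a coin with the same mean. The *quantum coin oracle* takes $O_y^f$ to be the rotation of one qubit by $\frac12\arccos(f(y)/2)$, with the basis states read as $2$ and $-2$. Differentiating the angle gives
$$\|O_y^f-O_y^g\|\le|f(y)-g(y)|/3.\tag{1}$$

### 2.2 The hybrid argument and haystacks

**Lemma 1** (Hybrid argument, [BBBV97]). *Run a quantum algorithm with $O=\bigoplus_yO_y$, and let $p_s$ be the distribution of the point register at query $s$. Replacing $O$ by $O'=\bigoplus_yO'_y$ changes the law of any measurement made after at most $t$ queries by at most*
$$\sum_{s\le t}\Big(\mathbb E_{y\sim p_s}\|O_y-O'_y\|^2\Big)^{1/2}$$
*in total variation distance.*

*Proof.* Defer all measurements, and replace the queries one at a time, starting with the last. Replacing query $s$ moves the final state by at most the $s$-th summand. The distance between two unit vectors bounds the total variation distance between their measurement outcomes. ∎

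**Definition 1.** A *$k$-haystack* for $(\mathcal G,\epsilon)$ consists of a finitely supported random $F\in\mathcal G$ and a fixed function $G:Y\to\mathbb R$ such that

- $\Pr[F(y)\ne G(y)]\le1/k$ for every $y\in Y$, and
- $\Pr[x\text{ is an }\epsilon\text{-minimizer of }F]\le1/2$ for every $x\in X$.

Let $H(\mathcal G,\epsilon)$ be the supremum of $1$ and all $k$ for which a $k$-haystack exists.

**Lemma 2.** *A $k$-haystack implies $R(\mathcal G,\epsilon)\ge k/6$ and $Q(\mathcal G,\epsilon)\ge\sqrt k/12$. In particular, $H(\mathcal G,\epsilon)\le1+144\,Q(\mathcal G,\epsilon)^2$.*

*Proof.* Run a $t$-query algorithm on $G$. Its output is an $\epsilon$-minimizer of the random $F$ with probability at most $1/2$. Now run it on $F$ instead. On average over $F$, the output law changes by at most $t/k$ in the classical case, by a union bound. It changes by at most $2t/\sqrt k$ in the quantum case, by Lemma 1 and Jensen's inequality. A correct algorithm needs a change of at least $1/6$. ∎

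### 2.3 Minimax duality and information

We use the minimax theorem in the following form. Suppose there are finitely many deterministic algorithms and the payoffs are bounded. If a given expected payoff is achievable under every finitely supported prior on instances, then one randomized algorithm achieves it on every instance.

We measure information in nats. If $Z$ is a coin and $J$ takes finitely many values, Pinsker's inequality gives
$$I(J;Z)\ge\tfrac18\operatorname{Var}\big(\mathbb E[Z\mid J]\big).\tag{2}$$

## 3 Classical Algorithm for Optimizing over Convex Classes

We first state a general framework. Its cost depends on the number of convex pieces in the instance space, and not on their dimension.

**Theorem 5** (Posterior averaging framework). *Let $\Omega=C_1\cup\dots\cup C_m$ be a union of convex subsets of a real vector space. Let $\mathcal I$ and $X$ be finite sets, and let $\gamma,\epsilon>0$. Assume the following.*

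- ***Observables:*** *for each $i\in\mathcal I$, the map $\Lambda_i:\Omega\to[-2,2]$ is affine on each $C_j$.*
- ***Losses:*** *for each $x\in X$, the map $\ell_x:\Omega\to[0,\infty)$ is affine on each $C_j$.*
- ***Stability:*** *whenever a finitely supported random $\omega\in\Omega$ has $\operatorname{Var}\Lambda_i(\omega)\le\gamma^2$ for all $i$, some $x\in X$ satisfies $\Pr[\ell_x(\omega)\le\epsilon]\ge1/4$.*

*Then for $0<\theta\le1$ there is a classical algorithm with the following guarantee for every $\omega\in\Omega$. It tosses at most $160\gamma^{-2}\ln m$ coins, each with mean $\Lambda_i(\omega)$ for an adaptively chosen $i$. It outputs a list of at most $160/\theta$ points. With probability at least $0.9$, some listed point has $\ell_x(\omega)\le(1+\theta)\epsilon$.*

*Proof.* There are finitely many deterministic algorithms within these budgets. By minimax duality, we may assume that $\omega$ is drawn from a known finitely supported prior. Let $J$ be the first index with $\omega\in C_J$. Call $x$ *good* if $\ell_x(\omega)\le(1+\theta)\epsilon$.

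> **Algorithm 1.** Start with an empty list, and repeat until the next step would exceed a budget.
>
> 1. Let $\pi$ be the prior conditioned on the tosses so far and on the event that no listed point is good. Stop if that event has probability zero.
> 2. Let $\bar\omega=\mathbb E_\pi[\omega\mid J]$, a random element of $\Omega$ under $\pi$.
> 3. If $\operatorname{Var}_\pi\Lambda_i(\bar\omega)>\gamma^2$ for some $i$, toss coin $i$.
> 4. Otherwise, add to the list a point $x$ with $\Pr_\pi[\ell_x(\bar\omega)\le\epsilon]\ge1/4$.

By convexity $\bar\omega\in C_J$, so stability provides the point in step 4. By affineness,
$$\Lambda_i(\bar\omega)=\mathbb E_\pi[\Lambda_i(\omega)\mid J],\qquad\ell_x(\bar\omega)=\mathbb E_\pi[\ell_x(\omega)\mid J].$$

For the analysis, remove the budgets and add a referee. The referee announces whether each listed point is good and halts the process at the first good one. Until then, $\pi$ is exactly the posterior given all tosses and announcements.

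By (2), each toss has conditional mutual information at least $\gamma^2/8$ with $J$. By the chain rule, all tosses and announcements together carry at most $\ln m$ information about $J$. The expected number of tosses is therefore at most $8\gamma^{-2}\ln m$.

Now consider step 4. For a value of $J$ with $\ell_x(\bar\omega)\le\epsilon$, Markov's inequality shows that $x$ is good with conditional probability at least $\theta/(1+\theta)\ge\theta/2$. Hence each listed point halts the process with probability at least $\theta/8$. The expected length of the list is at most $8/\theta$.

By Markov's inequality, the refereed process halts within both budgets with probability at least $0.9$. Algorithm 1 coincides with that process up to the first good point, so it succeeds on this event. ∎

*Proof of Theorem 1.* Put $H=H(\mathcal F_\delta,\epsilon)$ and $\eta=\theta\delta/5$. We apply Theorem 5 with
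$$\Omega=\mathcal F_{(1-\theta)\delta},\qquad\Lambda_y(F)=F(y),\qquad\ell_x(F)=F(x)-\min_XF.$$
For each convex piece of $\mathcal F$ and each $z\in X$, take the functions that are within $(1-\theta)\delta$ of that piece and are minimized at $z$. These $M|X|$ sets are convex and cover $\Omega$. On each of them $\ell_x(F)=F(x)-F(z)$ is affine.

We check stability with $\gamma^2=\eta^2/(2H)$ and accuracy $\epsilon+2\eta$. Let $F\in\Omega$ be random with $\operatorname{Var}F(y)\le\gamma^2$ for all $y$. Put $G=\mathbb EF$ and
$$F'(y)=\begin{cases}G(y)&\text{if }|F(y)-G(y)|\le\eta,\\F(y)&\text{otherwise.}\end{cases}$$
Then $\|F'-F\|_\infty\le\eta$, so $F'\in\mathcal F_\delta$. Chebyshev's inequality gives $\Pr[F'(y)\ne G(y)]\le1/(2H)$. There is no $2H$-haystack, so some $x$ is an $\epsilon$-minimizer of $F'$ with probability greater than $1/2$. On that event, $x$ is an $(\epsilon+2\eta)$-minimizer of $F$.

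Run Theorem 5 with $\theta/5$ in place of $\theta$, using one query per toss. Then query all listed points and return the best. With probability $0.9$ its error is at most $(1+\theta/5)(\epsilon+2\eta)\le(1+\theta)\epsilon$. Hence
$$R\big(\mathcal F_{(1-\theta)\delta},(1+\theta)\epsilon\big)=O\!\left(H(\mathcal F_\delta,\epsilon)\,\frac{\log(M|X|)}{\theta^2\delta^2}\right),\tag{3}$$
and Lemma 2 gives the first claim.

If every piece contains zero and $F\in\mathcal F_\delta$, then $(1-\theta/4)F\in\mathcal F_{(1-\theta/4)\delta}$. Apply the first claim to this function with $\theta/4$ in place of $\theta$. The error for $F$ is at most $\epsilon(1+\theta/4)/(1-\theta/4)\le(1+\theta)\epsilon$. ∎

Lemma 2 and (3) show that haystacks characterize the classical complexity, up to the stated overhead and slack.

**Approximately convex functions at high accuracy.** The factor $\delta^{-2}$ in (3) is the cost of resolving a difference of order $\delta$ in an observable whose range has order $1$. For Theorem 3 we construct observables that need only be resolved to a $1/\operatorname{poly}(n,1/\theta)$ fraction of their range. There are three steps.

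- Round a low level set of $f$, using [BLNR15] as a subroutine.
- Apply a radial transform. It nearly preserves $f$ near the minimum and makes its growth known up to a polynomial factor. It also amplifies the noise far from the minimum.
- When building the haystack, cover the noisy region with slightly steepened averages of tangent planes.

The full proof is in Appendix A.

## 4 Classical Algorithms for Stochastic Optimization and Bandits

*Proof of Corollary 1.* Let $Q=Q^{\rm st}(\mathcal F,\epsilon)$. If $Q=0$ there is nothing to prove. Otherwise, use the pieces, observables and losses from the proof of Theorem 1, with $\Omega=\mathcal F$ and $\gamma=1/(2Q)$.

Let $f\in\mathcal F$ be random with $\operatorname{Var}f(y)\le\gamma^2$ for all $y$, and put $g=\mathbb Ef$. By Lemma 1 and (1), the output laws of the quantum algorithm on the coin oracles of $f$ and $g$ differ on average by at most $Q\gamma/3=1/6$. Its output on $g$ is therefore an $\epsilon$-minimizer of $f$ with probability at least $1/2$. This output is independent of $f$, so some fixed point does as well. This proves stability.

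Theorem 5 with $\theta=1/2$ gives a list of constant length that contains a $3\epsilon/2$-minimizer with probability $0.9$. Estimate all listed values to within $\epsilon/4$ using $O(\epsilon^{-2})$ samples, and return the best point. ∎

For Theorem 4, fix a quantum learner with regret at most $B$ over $S=\lceil\sqrt T\rceil$ rounds. We extract an exploration rule from its behavior on a known function.

**Lemma 3.** *For every $g\in\mathcal F$ there are distributions $r_g,q_g$ on $X$, equal in the ordinary protocol, such that every $f\in\mathcal F$ satisfies*
$$\mathbb E_{r_g}g-\min f\le\frac{(11+\log_2S)B}{S}+80BS\,\mathbb E_{q_g}(f-g)^2.$$

*Proof.* Run the learner on the coin oracle of $g$. Let $p_s$ be the distribution of the query point in round $s$, and let $r_s$ be the distribution of the point it pays for. For $t\le S$, let $\bar p_t$ and $\bar r_t$ be their averages over $s\le t$, and put $\bar q_t=(\bar p_t+\bar r_t)/2$. The regret bound gives $\mathbb E_{\bar r_t}g-\min g\le B/t$. We claim that
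$$\min g-\min f\ge5B/t\quad\Longrightarrow\quad\mathbb E_{\bar q_t}(f-g)^2\ge\frac1{4t^2}.\tag{4}$$

Suppose not. Then both $\mathbb E_{\bar p_t}(f-g)^2$ and $\mathbb E_{\bar r_t}(f-g)^2$ are less than $1/(2t^2)$. By Lemma 1, (1) and Cauchy–Schwarz, running the learner on $f$ changes $\bar r_t$ by at most $1/(3\sqrt2)<1/4$ in total variation distance.

In the run on $f$, the set $\{x:f(x)\le\min f+4B/t\}$ has mass at least $3/4$, by Markov's inequality. So it has $\bar r_t$-mass at least $1/2$. On this set $g-f\ge B/t\ge1/t$. Hence $\mathbb E_{\bar r_t}(f-g)^2\ge1/(2t^2)$, a contradiction. This proves (4).

Let $k=\lfloor\log_2S\rfloor$. Define $(r_g,q_g)$ by giving weight $2^{i-k-1}$ to $(\bar r_{2^i},\bar q_{2^i})$ for $0\le i\le k$, and the remaining weight to a minimizer of $g$. Then
$$\mathbb E_{r_g}g-\min g\le(k+1)B/S.$$

It remains to bound $d=\min g-\min f$. If $d<5B/2^k$, then $d\le10B/S$. Otherwise, take the least $i\ge0$ with $d\ge5B/2^i$. Since $d\le2$, we have $i\ge1$, and so $d<10B/2^i$. By (4),
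$$\mathbb E_{q_g}(f-g)^2\ge\frac{2^{i-k-1}}{4\cdot4^i}\ge\frac{2^{-i}}{8S}\ge\frac d{80BS}.\qquad∎$$

*Proof of Theorem 4.* The classical learner rounds each observation to a coin, so it has finitely many deterministic strategies. By minimax duality, we may assume a known finitely supported prior on $(f_1,\dots,f_T)$. Let $J\in X$ minimize $\sum_tf_t$.

In round $t$, put
$$g_t=\mathbb E[f_t\mid\text{past}],\qquad\bar f_t=\mathbb E[f_t\mid\text{past},J].$$
Both lie in $\mathcal F$ by convexity. Query a point drawn from $q_{g_t}$ and pay for a point drawn from $r_{g_t}$. In the ordinary protocol, use the same point for both.

The expected regret in this round is
$$\mathbb E\big[\mathbb E_{r_{g_t}}g_t-\bar f_t(J)\big]\le\mathbb E\big[\mathbb E_{r_{g_t}}g_t-\min\bar f_t\big].$$
By (2) and the chain rule,
$$\sum_t\mathbb E\,\mathbb E_{q_{g_t}}(\bar f_t-g_t)^2\le8\ln|X|.$$
Lemma 3 now bounds the total regret by
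$$\frac{(11+\log_2S)BT}{S}+640BS\ln|X|=O\big(B\sqrt T\log(T|X|)\big).\qquad∎$$

## References

- [AA15] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC 2015.
- [Aar08] S. Aaronson. Quantum certificate complexity. *J. Comput. Syst. Sci.*, 2008.
- [AB16] S. Aaronson and S. Ben-David. Sculpting quantum speedups. CCC 2016. arXiv:1512.04016.
- [ACF+26a] B. Augustino et al. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.
- [ACF+26b] B. Augustino et al. No exponential quantum advantage for decoded quantum interferometry with local quantum decoders. arXiv:2611.12718.
- [AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- [BBBV97] C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
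- [BDKP15] S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT 2015.
- [BHMT02] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.
- [BLNR15] A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT 2015.
- [Chi26] A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.
- [FRSS22] D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. NeurIPS 2022.
- [GKNS21] A. Garg, R. Kothari, P. Netrapalli and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. ITCS 2021.
- [GLS88] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
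- [LLL26] M. Liu, Z. Li and J. C. S. Lui. Regret bounds for quantum linear bandits. arXiv:2611.15237.
- [LT26] F. Le Gall and S. Tamaki. Dequantizing short-path quantum algorithms. arXiv:2604.12131.
- [LWWZ25] J. Leng, K. Wu, X. Wu and Y. Zheng. (Sub)exponential quantum speedup for optimization. arXiv:2504.14841.
- [LZ22] T. Li and R. Zhang. Quantum speedups of optimizing approximately convex functions with applications to logarithmic regret stochastic convex bandits. NeurIPS 2022. arXiv:2209.12897.
- [Raz99] R. Raz. Exponential separation of quantum and classical communication complexity. STOC 1999.
- [Ren16] J. Renegar. "Efficient" subgradient methods for general convex optimization. *SIAM J. Optim.*, 2016.
- [RL16] A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS 2016.
- [RV16] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
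- [SG04] R. Servedio and S. Gortler. Equivalences and separations between quantum and classical learnability. *SIAM J. Comput.*, 2004.
- [Spe26] Speed limits for coherent quantum learning. arXiv:2612.15679.
- [SV15] Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS 2015.

---

**Roadmap.** Appendix A proves Theorem 3, on approximately convex functions. Appendix B constructs the class in Theorem 2.

## A Approximately Convex Functions in Every Geometry

Rescale the norm so that $L=1$, and put $H=H(\mathcal C_\delta,\epsilon)$. We may assume that $H$ is finite. Call a computation *cheap* if it uses $\operatorname{poly}(n,1/\theta,\log(2+D/\epsilon))$ queries.

For $\theta\le1/10$, we find a $(1+22\theta)\epsilon$-minimizer using $H$ times a cheap number of queries. Rescaling $\theta$ and applying Lemma 2 then gives Theorem 3. Throughout, $f\in\mathcal C$ is a fixed function within $\delta$ of the oracle $F$.

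We use one external result.

**Proposition 1** (From [BLNR15, Corollary 1]). *There is an absolute constant $c_0\ge1$ with the following property. Let a convex function on a known convex body in $\mathbb R^n$ be $L'$-Lipschitz in a norm in which the body has diameter $D'$. Given an evaluation oracle with uniform error at most $\nu>0$, one can find a $c_0n\nu$-minimizer of the convex function with probability $1-\rho$, using $\operatorname{poly}(n,\log(2+L'D'/\nu),\log(1/\rho))$ queries.*

The cited result, applied with the body in John position, gives expected error $O(n\nu)$. Markov's inequality and the best of $O(\log(1/\rho))$ runs give the form above.

If $\delta\le\epsilon/(c_0n+2)$, Proposition 1 with $\nu=\epsilon/(c_0n+2)$ already solves the problem cheaply. So assume $\delta>\epsilon/(c_0n+2)$, and set
$$a=6c_0^2n^2\delta,\qquad\eta=\theta\delta,\qquad\Delta=\frac{100a^2}{\theta^2\delta},\qquad P=\frac{4n\Delta}a.$$
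Note that $\epsilon\le a$ and $\delta\le a/6$. The ratios $\Delta/\eta$ and $P$ are $\operatorname{poly}(n,1/\theta)$.

### A.1 Rounding and tangent planes

In the next two lemmas, the failure probability can be reduced to $\rho$ at the cost of a factor $\operatorname{polylog}(1/\rho)$. The first adapts the barycentric spanner construction of [AK08].

**Lemma 4** (Rounding). *One can cheaply choose a new origin, a constant to add to both $F$ and $f$, and a basis $b_1,\dots,b_n$ with the following properties. Let $N$ be the $\ell_\infty$ norm in this basis, and let $\mathcal Q=\{x:N(x)\le1/(2n)\}$. Then*
$$\mathcal Q\subseteq\mathcal K,\qquad f\le6a\ \text{ on }\mathcal Q,\qquad f\ge\max\{0,\,a(N-4)\}\ \text{ on }\mathcal K.\tag{5}$$
*Moreover, $N\le1+\max\{1,D/a\}^n$ on $\mathcal K$.*

*Proof.* Move the origin to an $a$-minimizer of $f$, found by Proposition 1. Add a constant so that $F(0)=2a$. Then $f\ge0$ and $f(0)\le3a$.

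We maintain a basis $b_1,\dots,b_n\in\mathcal K$ with $f(b_i)\le f(0)+3a$. Start from an $n$-tuple in $\mathcal K$ of largest absolute determinant, multiplied by $\kappa=\min\{1,a/D\}$.

Let $u_1,\dots,u_n$ be the dual basis. For each $u\in\{\pm u_i\}$, find an $a$-minimizer $x$ of $f-au$. It satisfies $f(x)-f(0)\le a(1+u(x))$. If $u(x)\ge2$, replace $b_i$ by $2x/u(x)\in\mathcal K$ and start a new pass. By convexity, the value at the new point exceeds $f(0)$ by at most $2a(1+u(x))/u(x)\le3a$.

Each replacement doubles the absolute determinant, so there are at most $n\log_2(1/\kappa)$ of them. By Cramer's rule, $|u_i|\le\kappa^{-n}$ on $\mathcal K$ throughout. Thus $f-au$ is $(D+2a\kappa^{-n})$-Lipschitz in the norm with unit ball $\mathcal K-\mathcal K$, and each call is cheap.

When a pass makes no replacement, every $z\in\mathcal K$ and every $u\in\{\pm u_i\}$ satisfy
$$f(z)-au(z)\ge f(x)-au(x)-a\ge-3a.$$
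So $f\ge a(N-3)$. Finally, move the origin to $\frac1{2n}\sum_ib_i$, keeping the basis vectors. This changes $N$ by at most $1/2$. The cube $\mathcal Q$ lies in the simplex spanned by the old origin and the maintained points, where $f\le6a$. ∎

From now on we use the coordinates of Lemma 4. The next lemma is a version of the reduction from separation to optimization [GLS88].

**Lemma 5** (Tangent planes). *Given $q\in\mathcal K$, one can cheaply find a $1$-Lipschitz affine function $\alpha$ with $\alpha\le f$ on $\mathcal K$ and $\alpha(q)\ge f(q)-a$.*

*Proof.* For $c$ in the dual unit ball, let
$$\psi(c)=\min_{x\in\mathcal K}\big[f(x)+\langle c,q-x\rangle\big].$$
This function is concave and $D$-Lipschitz. By the minimax theorem, its maximum is $\min_x[f(x)+\|q-x\|]=f(q)$.

Proposition 1 gives an estimate $\hat\psi(c)$ with error at most $\nu=2c_0n\delta$. Store these estimates so that repeated queries agree, and make their failure probability small enough for a union bound. Applying Proposition 1 to $-\psi$ with this oracle gives $c$ with $\psi(c)\ge f(q)-c_0n\nu$.

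Take $\alpha(x)=\hat\psi(c)-\nu+\langle c,x-q\rangle$. Then $\alpha\le f$, and $\alpha(q)\ge f(q)-(c_0n+2)\nu\ge f(q)-a$. ∎

### A.2 The radial transform

Let $X_0\subseteq\mathcal K$ be an $\eta$-net in the original norm, containing $0$, with $|X_0|\le(1+2D/\eta)^n$. Put $U(y)=\max\{2,\,2nN(y)\}$.

Let $\Omega$ be the set of triples $\omega=(h,\hat h,(m_y)_{y\in X_0})$ that satisfy the following conditions, where $w=1+\hat h/\Delta$.

- **(A)** The function $h:\mathcal K\to[0,\infty)$ is convex and $(1+\theta)$-Lipschitz, and $h\le7a$ on $\mathcal Q$.
- **(B)** The function $\hat h:X_0\to[0,\infty)$ satisfies $|\hat h-h|\le(1+2\theta)\delta w$ and $U/P\le w\le U$ on $X_0$.
- **(C)** Each $m_y$ is affine and $(1+\theta)$-Lipschitz, with $m_y\le h$ on $\mathcal K$, $m_y(0)\ge-\Delta$, and $m_y(y)\ge\hat h(y)-2aw(y)$.

Each condition is preserved by convex combinations, so $\Omega$ is convex.

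**Lemma 6.** *With probability at least $0.95$, the oracle $F$ and the algorithm's random bits yield an $\omega\in\Omega$ with $\min_{X_0}h\le\min f+3\eta$. For any given $y\in X_0$, one can cheaply compute $\hat h(y)$, $m_y$, and a point $x_y\in\mathcal K$ with $F(x_y)\le\hat h(y)$.*

*Proof.* **The function $h$.** For $y\in\mathcal K$ and $s\ge1$, let $\Phi(y,s)=s(\Delta-f(y/s))$. This function is jointly concave, and it is $1$-Lipschitz in $y$. For $s'\ge s$, convexity gives $s'f(y/s')\le sf(y/s)+(s'-s)f(0)$. Therefore
$$\Phi(y,s')-\Phi(y,s)\ge(s'-s)(\Delta-6a).\tag{6}$$
Since $\Phi(y,1)=\Delta-f(y)\le\Delta$, there is a unique $s(y)\ge1$ with $\Phi(y,s(y))=\Delta$. Define
$$h(y)=\Delta(s(y)-1)=s(y)\,f\big(y/s(y)\big).$$

The epigraph of $s(\cdot)$ is the convex set $\{\Phi\ge\Delta\}$, so $h$ is convex. Put
$$\lambda=\frac{\Delta}{\Delta-6a}\le1+\frac\eta{6a}\le1+\theta.$$
By (6), $h$ is $\lambda$-Lipschitz and $0\le h\le\lambda f$. This proves (A). Since $\min f\le6a$, it also gives $\min_{\mathcal K}h\le\min f+\eta$. Passing to the net adds at most $2\eta$.

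**The estimate $\hat h$.** Say that $s$ *passes* if $F(y/s)\le\Delta(1-1/s)$. The value $U(y)$ passes, because $y/U(y)\in\mathcal Q$ and $7a\le\Delta/2$. Bisection on $[1,U(y)]$ cheaply finds $s_-\le s_+\le s_-+\eta/\Delta$ such that $s_+$ passes, while $s_-$ either fails or equals $1$. In both cases,
$$f(y/s_+)\le\Delta(1-1/s_+)+\delta,\qquad f(y/s_-)\ge\Delta(1-1/s_-)-\delta.\tag{7}$$

Set $\hat h(y)=\Delta(s_+-1)$ and $x_y=y/s_+$. Then $w(y)=s_+\le U(y)$ and $F(x_y)\le\hat h(y)$. By (7), $\Phi(y,s_+)\ge\Delta-s_+\delta$ and $\Phi(y,s_-)\le\Delta+s_-\delta$. With (6), this gives
$$|\hat h(y)-h(y)|\le\lambda\delta s_++\eta\le(1+2\theta)\delta w(y).$$
By (5) and (7), $N(y)/s_+\le4+(\Delta+\delta)/a\le2\Delta/a$. Hence $U(y)\le Pw(y)$, which proves (B).

**The planes $m_y$.** Apply Lemma 5 at $q=y/s_-$. Put $\beta=\alpha(0)\le6a$ and
$$m_y=\frac{\alpha}{1-\beta/\Delta}.$$
The factor multiplying $\alpha$ lies in $(0,\lambda]$, and $m_y(0)=\beta\Delta/(\Delta-\beta)\ge-\Delta$. For $x\in\mathcal K$ and $s=s(x)$,
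$$h(x)\ge s\,\alpha(x/s)=\alpha(x)+\beta h(x)/\Delta,$$
so $m_y\le h$. By (7),
$$\alpha(y)=s_-\alpha(q)-(s_--1)\beta\ge(s_--1)(\Delta-\beta)-s_-(a+\delta).$$
It follows that $m_y(y)\ge\hat h(y)-\eta-\lambda(a+\delta)s_+\ge\hat h(y)-2aw(y)$. This proves (C).

Fix the random bits for each $y\in X_0$ in advance, with failure probability at most $1/(20|X_0|)$ each. Every call remains cheap, and all are valid with probability at least $0.95$. ∎

### A.3 Stability

We now set up Theorem 5 on $\Omega$, with candidate set $X_0$. For $z\in X_0$, let $C_z$ consist of the triples in which $z$ minimizes $h$ on $X_0$. These sets are convex and cover $\Omega$.

Put $e_0=0$ and $e_i=b_i/(2n)$. Each $y\in X_0$ has $n+2$ affine observables:
$$\frac{w(y)}{U(y)}\qquad\text{and}\qquad\frac{m_y(e_i)}{2\Delta}\quad(0\le i\le n).$$
They lie in $[-2,2]$. Indeed, $\pm e_i\in\mathcal Q$ gives $m_y(\pm e_i)\le7a$, and so $m_y(e_i)=2m_y(0)-m_y(-e_i)\ge-2\Delta-7a$.

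The losses are
$$\ell_y(\omega)=\hat h(y)-\min_{X_0}h+(1+4\theta)\delta.$$
They are affine on each $C_z$. They are also nonnegative. If $\hat h(y)\ge7a$, this follows from $h(0)\le7a$. Otherwise $w(y)\le1+\theta$, and it follows from (B).

**Lemma 7.** *Stability holds at accuracy $(1+16\theta)\epsilon$ with*
$$\gamma^2=\frac{\tau^2}{16(n+2)H},\qquad\text{where }\ \tau=\frac\eta{10nP\Delta}.$$

*Proof.* Let $\omega\in\Omega$ be finitely supported and random, with every observable of variance at most $\gamma^2$. Write $\mathbb E\omega=(g,\hat g,(\bar m_y))\in\Omega$ and $\bar w=1+\hat g/\Delta$. Let $z=z(\omega)$ minimize $h$ on $X_0$.

**Step 1: typical points.** Call $y\in X_0$ *typical* for $\omega$ if all its observables are within $\tau$ of their means. By Chebyshev's inequality, each $y$ is typical with probability at least $1-1/(16H)$.

Let $y$ be typical. Since $U\le P\bar w$, we have $|\hat h(y)-\hat g(y)|\le\Delta U(y)\tau\le\eta\bar w(y)$. In particular, $w(y)\le(1+\eta/\Delta)\bar w(y)$. Combining this with (B), we record
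$$|\hat h(y)-\hat g(y)|\le\eta\bar w(y),\qquad|h(y)-\hat g(y)|\le(1+4\theta)\delta\,\bar w(y).\tag{8}$$

Next, $h(z)\le7a$ and (B) imply $w(z)\le2$, so $U(z)\le2P$. Thus $z=\sum_{i\ge1}t_ie_i$ with $|t_i|\le2P$. The affine function $m_y-\bar m_y$ has absolute value at most $2\Delta\tau$ at $e_0,\dots,e_n$. Its absolute value at $z$ is therefore at most $(1+4nP)\cdot2\Delta\tau\le\eta$. Hence
$$\bar m_y(z)\le h(z)+\eta\le8a.\tag{9}$$

**Step 2: covering the noisy region.** Define the deterministic functions
$$\phi_y=(1+\theta)\bar m_y-9a,\qquad\phi=\max_{y\in X_0}\phi_y,\qquad G=\max\{\hat g,\phi\}\ \text{ on }X_0.$$
Let $h'$ be the maximum of $h$ and all $\phi_y$ with $y$ typical. It is convex and $(1+\theta)^2$-Lipschitz. By (9), each of these $\phi_y$ is negative at $z$, so $h'(z)=h(z)$.

For each $y\in X_0$, fix $y'\in X_0$ with $\phi(y)=\phi_{y'}(y)$. This choice does not depend on $\omega$. Call $y$ *quiet* if both $y$ and $y'$ are typical, which has probability at least $1-1/(8H)$. At a quiet point, $h'(y)=\max\{h(y),\phi(y)\}$. We claim that
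$$|h'(y)-G(y)|\le(1+6\theta)\delta\qquad\text{for quiet }y.\tag{10}$$

If $\hat g(y)\le\theta\Delta$, then $\bar w(y)\le1+\theta$, and (10) follows from (8).

If $\hat g(y)>\theta\Delta$, then $\theta\hat g(y)\ge\theta^2\Delta\bar w(y)/2\ge50a\bar w(y)$. Condition (C) for the mean gives
$$\phi(y)\ge(1+\theta)\big(\hat g(y)-2a\bar w(y)\big)-9a\ge\hat g(y)+a\bar w(y).$$
By (8), the right side is at least $h(y)$. So $h'(y)=\phi(y)=G(y)$, and (10) holds again.

**Step 3: the haystack.** For $x\in\mathcal K$, let $[x]$ be a fixed nearest point of $X_0$, and extend $G$ by $G(x)=G([x])$. Set $F'(x)=G(x)$ if $[x]$ is quiet, and $F'(x)=h'(x)$ otherwise.

We make one further change. Given $z$, choose $z'$ uniformly from a fixed set of $\lceil8H\rceil$ points of $\mathcal K$ within distance $\eta$ of $z$, and reset $F'(z')=h'(z')-\delta$. Then
$$\inf F'\le h(z)+2\eta-\delta.$$

By (10) and the Lipschitz bound, $\|F'-h'\|_\infty\le(1+8\theta)\delta$. Hence $F'/(1+8\theta)\in\mathcal C_\delta$. For each fixed $x$, with probability at least $1-1/(4H)$ the point $[x]$ is quiet and $x\ne z'$. In that case $F'(x)=G(x)$.

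There is no $4H$-haystack, so some fixed $x$ is a $(1+8\theta)\epsilon$-minimizer of $F'$ with probability greater than $1/2$. With probability at least $1/4$, this holds while $y=[x]$ is quiet and $x\ne z'$. On that event,
$$\hat g(y)\le G(y)=F'(x)\le h(z)+2\eta-\delta+(1+8\theta)\epsilon.$$
The right side is at most $10a$, so $\bar w(y)\le2$. By (8), $\hat h(y)\le\hat g(y)+2\eta$. Therefore
$$\ell_y(\omega)\le4\eta+4\theta\delta+(1+8\theta)\epsilon\le(1+16\theta)\epsilon.\qquad∎$$

### A.4 Proof of Theorem 3

Run Lemma 4 with failure probability $0.05$. Then apply Theorem 5, with the parameters of Lemma 7, to the instance from Lemma 6. There are $O(\gamma^{-2}\log|X_0|)$ tosses, where $\gamma^{-2}=H\cdot\operatorname{poly}(n,1/\theta)$. Each toss needs the data for a single $y\in X_0$, so it is cheap.

With probability at least $0.8$ overall, the list contains a point $y$ with
$$\ell_y(\omega)\le(1+\theta)(1+16\theta)\epsilon\le(1+19\theta)\epsilon.$$
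Since $\inf F\ge\min f-\delta$, Lemma 6 gives
$$F(x_y)\le\hat h(y)\le\min f+3\eta-\delta+(1+19\theta)\epsilon\le\inf F+(1+22\theta)\epsilon.$$
Query $F(x_y)$ for every listed $y$ and return the best of these points. ∎

## B Optimality of the Dependence on the Noise

We prove Theorem 2. The location of the minimizer is encoded in the Fourier support of another part of the function. The encoding is in the spirit of the vector-in-subspace problem [Raz99, AB16], and the comparison with independent Gaussians is in the spirit of [AA15].

### B.1 The class

Let
$$A=\lceil\delta^{-4}\rceil,\qquad B=\lceil\delta^{-9}\rceil,\qquad m=\lceil60\log_2(1/\delta)\rceil,\qquad\tau=48\delta.$$
Choose vectors $s_{j,i}\in\mathbb F_2^m$ for $j\in[A]$ and $0\le i\le B$, and write $\chi_{j,i}(v)=(-1)^{s_{j,i}\cdot v}$. We require two properties.

1. No two and no four vectors with distinct indices sum to zero.
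2. For every $j$ and every $v\ne0$, $\big|\frac1B\sum_{i=1}^B\chi_{j,i}(v)\big|\le\delta^4$.

Independent uniform vectors violate property 1 with probability $O((AB)^42^{-m})=O(\delta^8)$. By Hoeffding's inequality, they violate property 2 with probability at most $2A2^me^{-1/(2\delta)}$. So suitable vectors exist for small $\delta$.

Let $Z_j$ be the convex set of functions
$$z=\tau\chi_{j,0}+\sum_{i=1}^Bc_i\chi_{j,i}\qquad\text{with }c_i\in\mathbb R\text{ and }\|z\|_\infty\le1/2.$$
A *block* is a copy of $[A]\sqcup\mathbb F_2^m$, and we call the points of $[A]$ *labels*. Let $P_j$ be the convex set of functions on a block that take a value in $[-1,0]$ at label $j$, vanish at all other labels, and restrict to an element of $Z_j$ on $\mathbb F_2^m$.

The domain $X$ consists of $q^2$ blocks and one more point $\star$. The class $\mathcal F$ consists of all $f$ with $f(\star)=-1+3\delta$ whose restriction to each block lies in $\operatorname{conv}\bigcup_jP_j$. This class is convex, and $|X|\le q^2\delta^{-O(1)}$.

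### B.2 Quantum upper bound

**Lemma 8.** $Q(\mathcal F_\delta,\delta)=O(q)$.

*Proof.* Let $F$ be within $\delta$ of $f\in\mathcal F$. Any point other than $\star$ with value at most $F(\star)$ is a label, say label $j$ of block $b$. There $f\le-1+5\delta$, so $P_j$ has weight at least $1-5\delta$ in the convex combination for that block. Hence $F(b,\cdot)$ is within $6\delta=\tau/8$ of some $z\in Z_j$ on $\mathbb F_2^m$.

Take norms and expectations under the uniform measure on $\mathbb F_2^m$. Property 1 gives $\|z\|_2\ge\tau$ and $\|z\|_4^4\le3\|z\|_2^4$. Hölder's inequality then gives $\|z\|_1\ge\|z\|_2/\sqrt3$.

Let $\xi(v)\in\{\pm1\}$ be the sign of $F(b,v)$. It can disagree with the sign of $z(v)$ only where $|z(v)|\le\tau/8$. Therefore
$$\frac{\mathbb E[\xi z]}{\|z\|_2}\ge\frac{\|z\|_1-\tau/4}{\|z\|_2}\ge\frac1{\sqrt3}-\frac14>\frac1{\sqrt{10}}.$$
So $\xi$ has Fourier weight at least $1/10$ on $s_{j,0},\dots,s_{j,B}$.

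Consider the routine that chooses a block in uniform superposition, prepares $2^{-m/2}\sum_v\xi(v)|v\rangle$ for that block, and applies the Hadamard transform. On outcome $s_{j,i}$ it outputs label $j$ of the block, and otherwise it outputs $\star$. It uses $O(1)$ queries. Each label with value at most $F(\star)$ is output with probability at least $1/(10q^2)$.

For $k=1,\dots,5$, use amplitude amplification [BHMT02] with $O(q)$ queries to search for an output with value at most $F(\star)-k\delta$. Return the best point found, including $\star$.

Let $k^*=\lfloor(F(\star)-\min F)/\delta\rfloor\le5$. If $k^*=0$, then $\star$ is a $\delta$-minimizer. Otherwise search $k^*$ succeeds with probability at least $2/3$, and its output is a $\delta$-minimizer. ∎

### B.3 Classical lower bound

Define a random block as follows. Choose $j\in[A]$ uniformly, and let
$$z=\tau\chi_{j,0}+\frac\sigma{\sqrt B}\sum_{i=1}^Bg_i\chi_{j,i},\qquad\sigma^2=\frac1{32m},$$
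where the $g_i$ are independent standard Gaussians. Condition on $\|z\|_\infty\le1/2$, and give every label the value $0$. An algorithm *hits* the block if it queries label $j$.

**Lemma 9.** *There is an absolute constant $c>0$ such that, for small $\delta$, a classical algorithm making $t=\lfloor c/\delta^2\rfloor$ queries to a random block hits it with probability at most $1/3$.*

*Proof.* Since $\tau\le1/4$, the conditioning event fails with probability at most $2^{m+1}e^{-m}=o(1)$. We drop the conditioning at this cost. We may assume that the algorithm is deterministic and never repeats a query.

Compare three joint laws of $j$ and the transcript. Under $\mathsf P_2$, the answers on $\mathbb F_2^m$ come from $z$. Under $\mathsf P_1$, they are independent $\mathcal N(\tau\chi_{j,0}(v),\sigma^2)$ given $j$. Under $\mathsf P_0$, they are independent $\mathcal N(0,\sigma^2)$.

Fix $j$ and a transcript. Let $r$ be the vector of answers on $\mathbb F_2^m$ minus their means $\tau\chi_{j,0}(v)$. Let $\sigma^2\Sigma$ be the covariance matrix of $z$ at the queried points. The matrix $\Sigma$ has unit diagonal, so $\det\Sigma\le1$. Property 2 gives $\|\Sigma-I\|\le t\delta^4\le1/2$. At this transcript,
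$$\ln\frac{d\mathsf P_1}{d\mathsf P_2}=\frac12\ln\det\Sigma+\frac{r^\top(\Sigma^{-1}-I)r}{2\sigma^2}\le\frac{t\delta^4\|r\|^2}{\sigma^2}.$$
Taking expectations gives $\mathrm{KL}(\mathsf P_1\|\mathsf P_2)\le t^2\delta^4\le c^2$. So these two laws are within $c$ in total variation distance.

Next, the chain rule gives
$$\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\le\frac{t\tau^2}{2\sigma^2}=O\big(c\log(1/\delta)\big).$$
Under $\mathsf P_0$ the transcript is independent of $j$, so $\mathsf P_0[\text{hit}]\le t/A\le\delta^2$. By the data-processing inequality,
$$\mathsf P_1[\text{hit}]\le\frac{\mathrm{KL}(\mathsf P_1\|\mathsf P_0)+\ln2}{2\ln(1/\delta)}=O(c)+o(1).$$
Taking $c$ small enough proves the lemma. ∎

*Proof of Theorem 2.* Lemma 8 gives the quantum bound. For the classical bound, let $f^0\in\mathcal F$ consist of $q^2$ independent random blocks. Obtain $f\in\mathcal F$ by choosing one block uniformly and changing the value at its hidden label to $-1$. That label is the only $2\delta$-minimizer of $f$.

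Consider an $R$-query algorithm, and count its output as one more query. It behaves identically on $f$ and $f^0$ until it queries the changed point. Its success probability is therefore at most the expected fraction of blocks that it hits on $f^0$.

The blocks are independent. By Lemma 9, each is hit within the first $t$ queries made to it with probability at most $1/3$. At most $(R+1)/t$ blocks receive more than $t$ queries. Hence
$$\frac23\le\frac13+\frac{R+1}{tq^2},$$
which gives $R=\Omega(q^2/\delta^2)$. ∎
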